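\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\def\T{^{\top}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Ss}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf State Reconstruction of Time-varying Consensus Networks from Node Signals: Time Thresholds and the Grounded $p$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long a consensus network of $N$ nodes must be watched at a set of sensor nodes before its whole initial state can be recovered with noise amplification polynomial in $N$. The edge weights are known and may be switched freely; the degrees, the weights and the range of the links are bounded. Up to a factor $N^{o(1)}$, the time needed is at least the inverse of the first eigenvalue of the graph $p$-Laplacian grounded at the sensors. Here $p=1$ for directed nonnegative weights, $p=2$ for undirected signed weights with a positive semi-definite Laplacian, and $p=3$ for undirected nonnegative weights. For $p=1,2$ the bound is attained for every connected graph and every sensor set, provided links may span a fixed number (65) of hops. For $p=3$ it is attained with one sensor on trees, lattices and graphs of diameter $N^{o(1)}$. On a line with such links the three times are $N$, $N^2$ and $N^3$.
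\end{abstract}

\section{Introduction}

\subsection{Motivation}

Consensus dynamics erase the differences between the initial states of the nodes, so an observer has to collect these differences before they disappear. Anderson, Shi and Trumpf \cite{AST} showed that in a jointly connected time-varying network the signals on all the edges determine the state up to its average. They also raised the question of reconstruction from the signals at one or more \emph{nodes}, and noted that it is hard on general graphs.

For constant weights, symmetries of the graph can destroy observability \cite{Rahmani}. Even an observable network is often useless in the presence of noise, because clustered eigenvalues make its Gramian nearly singular \cite{PZB,Olshevsky}. Time variation can help. Li et al.\ \cite{Li17} found that switching can lower the control energy, the dual of noise amplification, by many orders of magnitude, and studied its scaling for given sequences of networks in \cite{Li17b}. This leaves open what the best switching signal can achieve on a given large graph.

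In this paper we show that there is a threshold in time. Below it, every switching signal amplifies noise superpolynomially. Above it, in the cases listed in Theorem \ref{thm4}, a suitable signal amplifies noise only polynomially. The threshold is a nonlinear eigenvalue of the graph, whose exponent depends on whether the links are directed, signed or cooperative.

\subsection{The Model}

Let $\G=(\V,\mathbf{E})$ be a connected undirected graph with $N$ nodes and degrees at most $\Delta$, where $\Delta\geq2$. Let $\Ss$ be a nonempty proper subset of $\V$, whose elements we call sensors. The node states obey
\begin{align}\label{sys}
\dot x_i(t)=\sum_{j\neq i}a_{ij}(t)\big(x_j(t)-x_i(t)\big),\qquad i\in\V,
\end{align}
or $\dot x=-L(t)x$ in terms of the Laplacian. The observer knows the weights and sees $x_i(t)$ for $i\in\Ss$ and $t\in[0,T]$.

\medskip
\noindent{\bf Weights Assumption}. The $a_{ij}(t)$ are measurable, $|a_{ij}(t)|\leq1$, and $a_{ij}\equiv0$ when $i$ and $j$ are at distance greater than $r$ in $\G$. We call $r$ the \emph{range}.

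\begin{definition}
The weights are of
\begin{itemize}
\item type 1 (directed) if $a_{ij}(t)\geq0$;
\item type 2 (signed) if $a_{ij}(t)=a_{ji}(t)$ and $L(t)$ is positive semi-definite;
\item type 3 (cooperative) if $a_{ij}(t)=a_{ji}(t)\geq0$.
\end{itemize}
\end{definition}

Type 3 is the main model of \cite{AST}, and type 2 is its extension under the Negative-Link Assumption of that paper. Let $\Phi$ be the transition matrix of (\ref{sys}) and $\Pi$ the coordinate projection onto $\Ss$. Put
$$
W(T)=\int_0^T\Phi(t,0)\T\,\Pi\,\Phi(t,0)\,dt,\qquad \sigma(T)=\lambda_{\min}\big(W(T)\big).
$$
Under unit white sensor noise the least-squares estimate of $x(0)$ has covariance $W(T)^{-1}$. Thus $1/\sigma(T)$ is the worst-case noise amplification.

For $f\in\mathbb{R}^{\V}$ let $\En_p(f)=\sum_{\{i,j\}\in\mathbf{E}}|f_i-f_j|^p$, and define
\begin{align}\label{Hp}
H_p=\max\Big\{\frac{\sum_i|f_i|^p}{\En_p(f)}:\ f\neq0,\ f=0\text{ on }\Ss\Big\}.
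\end{align}
This is the inverse of the first eigenvalue of the grounded $p$-Laplacian, and $1/\Delta\leq H_p\leq N^p$. The number $H_1$ is an inverse Cheeger constant, and $H_2$ is the time constant of the unit-weight network pinned at $\Ss$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\Delta$, $r$ and, where it appears, $\epsilon$. Logarithms are natural.

\subsection{Main Results}

The first result holds for all switching signals, however fast they vary.

\begin{theorem}\label{thm1}
Let $p\in\{1,2,3\}$ and $\epsilon>0$. If $N\geq C$ and $1\leq T\leq N^{-\epsilon}H_p$, then all weights of type $p$ and range $r$ satisfy
$$
\sigma(T)\leq N^{-c\log N}.
$$
\end{theorem}

For directed and signed networks the converse holds on every graph, once the range is a large enough absolute constant.

\begin{theorem}\label{thm2}
Let $p\in\{1,2\}$ and $N\geq9$. There are piecewise constant weights of type $p$ and range $65$ such that $\sigma(T)\geq cN^{-3}$ for all $T\geq CH_p\log^3N$.
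\end{theorem}

For cooperative networks, take any spanning forest of $\G$ in which each tree is rooted at a sensor. Let $n_i$ be the number of descendants of node $i$, including $i$, and let $l_i$ be the number of nodes on the path from $i$ to its root. Put $\Theta=\max_in_il_i^2$.

\begin{theorem}\label{thm3}
For every $\epsilon>0$ there are piecewise constant weights of type 3 and range $1$, with values in $\{0,1\}$, such that $\sigma(T)\geq N^{-C}$ for all $T\geq CN^{\epsilon}\Theta$.
\end{theorem}

\begin{definition}
Consider a family of pairs $(\G,\Ss)$ with bounded degrees and $N\to\infty$, and fix a type and a range. The family has \emph{reconstruction time} $T^\ast$ if, for every $\epsilon>0$:
\begin{itemize}
\item[(i)] for some $K$ and all large $N$, there are weights with $\sigma(N^\epsilon T^\ast)\geq N^{-K}$;
\item[(ii)] for every $K$ and all large $N$, all weights have $\sigma(T)<N^{-K}$ whenever $1\leq T\leq N^{-\epsilon}T^\ast$.
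\end{itemize}
\end{definition}

This notion ignores factors $N^{o(1)}$ in $T^\ast$.

\begin{theorem}\label{thm4}
(a) For $p\in\{1,2\}$ and any fixed range $r\geq65$, every such family has reconstruction time $H_p$.

(b) For $p=3$, one sensor and any fixed range $r\geq1$, the reconstruction time is $H_3$ on trees, on lattice boxes $\{1,\dots,n\}^d$ of fixed dimension $d$, and on graphs of diameter $N^{o(1)}$.

(c) On lattice boxes with one sensor these times equal $N^{\max\{1,p/d\}}$:
\begin{center}\rm
\begin{tabular}{l|ccc}
 & $d=1$ & $d=2$ & $d\geq3$\\ \hline
directed & $N$ & $N$ & $N$\\
signed & $N^2$ & $N$ & $N$\\
cooperative & $N^3$ & $N^{3/2}$ & $N$
\end{tabular}
\end{center}
\end{theorem}

On a line or a plane, negative links therefore shorten reconstruction by a power of $N$, compared with all cooperative weights of the same range $r\geq65$.

\subsection{Generalizations}

\subsubsection{Below the Threshold}

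Theorem \ref{thm1} follows from an explicit inequality, Lemma \ref{lem2}, which gives more on long thin graphs. We record one case.

\begin{theorem}\label{thm5}
Let $\G$ be a path with one sensor at an end, and let $N\leq T\leq N^3$. All weights of type 3 and range $r$ satisfy
$$
\sigma(T)\leq CNT\exp\Big(-\frac{c}{\log N}\sqrt{N^3/T}\Big).
$$
\end{theorem}

\subsubsection{Control Energy}

Add an independent input to (\ref{sys}) at each node of $\Ss$. For symmetric weights, the reachability Gramian on $[0,T]$ is the matrix $W(T)$ of the reversed weights $a_{ij}(T-t)$. The worst-case energy needed to steer from $0$ to a unit vector is the inverse of its smallest eigenvalue. For types 2 and 3, all the results above are therefore also statements about control with polynomial energy.

\subsection{Some Remarks}

The three exponents have a simple reading on a line. A directed link copies a value without loss. Signed links can move a value one step in time about $\tau$ with relative loss $1/\tau$, so all $N$ values can travel together at speed $1/N$. With cooperative links a value must diffuse to the sensor, which takes time $N^2$. The main content of Theorem \ref{thm1} for $p=3$ is that no switching signal can keep many such values in transit at once.

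The Gramian bounds of \cite{PZB,Olshevsky} use the spectrum of one fixed matrix and do not cover arbitrary switching. The closest result we know for arbitrary cooperative switching is that of Gollin et al.\ \cite{tea}: pairwise averaging carries at most a fraction $1/(k+1)$ of a point mass to a node at distance $k$. That theorem bounds one entry of $\Phi$, while we bound the number of independent directions that get through in a given time.

Several of our tools are classical. These are truncation at dyadic levels \cite{Mazya}, exponential conjugation \cite{Davies}, counting solutions by mean-value inequalities and volumes \cite{PLi,Kleiner}, and weighted sums of sorted states \cite{HT}. The constructions use traffic equilibria \cite{Beckmann}, time-expanded flows \cite{FF}, slowly rotating projections \cite{AV} and digital rays \cite{rays}.

Our positive results concern designed weights and the single window $[0,T]$. They say nothing about uniformity in the starting time. The range $65$ is not optimized, but for type 2 it cannot be lowered to $1$, since on a tree with range $1$ a positive semi-definite Laplacian has no negative weight. For cooperative weights on a general graph we only place the time between $H_3$ and the smallest $\Theta$.

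\section{Proofs of Statements}

\subsection{Proof of Theorem \ref{thm1}}

Joining all pairs of nodes at distance at most $r$ keeps the degrees bounded. By the triangle inequality along shortest paths, it multiplies $\En_p$ by at most a constant. After halving $\epsilon$, we may thus assume $r=1$ in this subsection.

For an integer $\ell\geq1$, an \emph{$\ell$-barrier} is a function $\psi\geq0$ on $\V$ together with a nonempty set $\U$, such that
$$
\psi=0\text{ on }\Ss,\qquad\psi\geq3\ell\text{ on }\U,\qquad|\psi_i-\psi_j|\leq1\text{ for }\{i,j\}\in\mathbf{E}.
$$

\begin{lemma}\label{lem1}
There is $C_0=C_0(\Delta)>1$ such that, whenever $C_0^\ell\leq H_p$, some $\ell$-barrier satisfies $\En_p(\psi)\leq C_0^\ell|\U|/H_p$.
\end{lemma}

\begin{lemma}\label{lem2}
Let $1\leq T\leq N^3$ and $1/N\leq\delta\leq1/2$. For every $\ell$-barrier and all weights of type $p$ and range $1$,
\begin{align}\label{key}
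\sigma(T)\leq eNT\,(2\delta)^{2\ell}\exp\Big(\frac{CT\log^2N}{\delta^6}\cdot\frac{\En_p(\psi)}{|\U|}\Big).
\end{align}
\end{lemma}

To deduce the theorem, assume $\epsilon\leq1$ and take $\delta=N^{-\epsilon/24}$ and $\ell=\lfloor\epsilon\log N/(2\log C_0)\rfloor$. Then $C_0^\ell\leq N^{\epsilon/2}\leq H_p$, so Lemma \ref{lem1} applies. The argument of the exponential in (\ref{key}) is at most $CN^{-\epsilon/4}\log^2N$. Hence $\sigma(T)\leq CN^4(2\delta)^{2\ell}\leq N^{-c\log N}$ for large $N$. It remains to prove the lemmas.

\subsubsection{Proof of Lemma \ref{lem1}}

Let $f\geq0$ attain the maximum in (\ref{Hp}). For $k\in\mathbb{Z}$ put $f^{[k]}=\min\{(2^{-k}f-1)_+,1\}$ and $\U_k=\{f\geq2^{k+1}\}$. On each edge the increments of the functions $2^kf^{[k]}$ have one sign and add up to the increment of $f$. Therefore
$$
\sum_k2^{kp}\En_p(f^{[k]})\leq\En_p(f)=\frac{1}{H_p}\sum_if_i^p\leq\frac{4^p}{H_p}\sum_k2^{kp}|\U_k|.
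$$
Fix $k$ with $\U_k\neq\emptyset$ such that $g=f^{[k]}$ satisfies $\En_p(g)\leq4^p|\U_k|/H_p$.

Let $g^{(n)}_i$ be the minimum of $g$ over the ball of radius $n$ about $i$, and put
$$
\psi=\sum_{n=0}^{6\ell-1}g^{(n)},\qquad\omega=g-g^{(6\ell)}.
$$
Then $\psi=0$ on $\Ss$. For neighbours $i,j$ we have $g^{(n)}_j\geq g^{(n+1)}_i$, so $\psi_i-\psi_j\leq\omega_i\leq1$. Each $\omega_i$ is the increment of $g$ along a path of length at most $6\ell$ from $i$. H\"older's inequality gives
$$
\sum_i\omega_i^p\leq(6\ell)^{p-1}\Delta^{6\ell+1}\En_p(g)\leq C_1^\ell|\U_k|/H_p
$$
for some $C_1=C_1(\Delta)\geq1$.

Let $\U=\{i\in\U_k:\omega_i\leq1/2\}$. Since $g=1$ on $\U_k$, we have $\psi\geq3\ell$ on $\U$. With $C_0=16\Delta C_1$, Markov's inequality gives $|\U|\geq|\U_k|/2$. Finally, $\En_p(\psi)\leq\Delta\sum_i\omega_i^p\leq C_0^\ell|\U|/H_p$. \epf

\subsubsection{Proof of Lemma \ref{lem2} for Signed Networks}

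Let $m=|\U|$. Let $X(t)$ consist of the $m$ columns of $\Phi(t,0)$ indexed by $\U$, and let $W_\U=\int_0^TX\T\Pi X\,dt$. This is a principal submatrix of $W(T)$, so for every type
\begin{align}\label{det}
\sigma(T)^m\leq\det W_\U.
\end{align}

Put $\theta=\log(1/\delta)$, $\Psi={\rm diag}(\psi)$ and $Y=e^{-\theta\Psi}X$. Then $\dot Y=-e^{-\theta\Psi}Le^{\theta\Psi}Y$. The symmetric part of $e^{-\theta\Psi}Le^{\theta\Psi}$ differs from $L$ only in the entries that correspond to edges, and there by at most
$$
\cosh\big(\theta(\psi_i-\psi_j)\big)-1\leq(\psi_i-\psi_j)^2/\delta.
$$
Since $L\geq0$, this symmetric part is at least $-\Gamma$, where $\Gamma\geq0$ is diagonal with trace $2\En_2(\psi)/\delta$.

Consider the positive definite matrix
$$
Q(t)=Y(t)\T Y(t)+\frac1{NT}\int_0^tY\T\Pi Y\,ds.
$$
It satisfies $\dot Q\leq Y\T\big(2\Gamma+\Pi/(NT)\big)Y$ and $YQ^{-1}Y\T\leq I$. Hence
$$
\frac{d}{dt}\log\det Q\leq{\rm tr}\Big(2\Gamma+\frac{\Pi}{NT}\Big)\leq\frac{4\En_2(\psi)}{\delta}+\frac1T.
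$$
We have $\det Q(0)\leq\delta^{6\ell m}$. Also $Q(T)\geq W_\U/(NT)$, because $\psi=0$ on $\Ss$. Together with (\ref{det}) this gives
$$
\sigma(T)\leq eNT\,\delta^{6\ell}\exp\big(4T\En_2(\psi)/(\delta m)\big),
$$
which implies (\ref{key}). \epf

\subsubsection{Proof of Lemma \ref{lem2} for Nonnegative Weights}

Now let $p\in\{1,3\}$. Write $x(z)=x_i(t)$ for $z=(i,t)$, and define
$$
Z_k=\{\psi\leq3k\}\times[0,T],\qquad\chi^{[k]}=\min\{(\psi-3k)_+,1\}.
$$
As in Lemma \ref{lem1}, $\sum_k\En_p(\chi^{[k]})\leq\En_p(\psi)$. The following mean-value formula is where the exponent $3$ arises.

\begin{lemma}\label{lem3}
For $0\leq k<\ell$ there is a measure $\mu$ on $Z_{k+1}$, of total mass
$$
M_k\leq C\delta^{-4}T\log^2N\;\En_p(\chi^{[k]}),
$$
with the following property. For each $z\in Z_k$ there are nonnegative measures $\nu_z\leq\mu$ and $\rho_z$ on $Z_{k+1}$, of masses at most $1$ and $\delta$ respectively, such that
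$$
x(z)=\int x\,d\nu_z+\int x\,d\rho_z
$$
for every solution of (\ref{sys}) with $x(0)$ supported in $\U$.
\end{lemma}

\pf Write $\chi=\chi^{[k]}$ and $z=(i_0,t_0)$. Let $\Omega$ be a set, to be chosen independently of $z$, with $\{\psi\leq3k\}\subseteq\Omega\subseteq\{\psi<3k+2\}$. Then $\Omega$ misses $\U$, and all its neighbours lie in $\{\psi\leq3k+3\}$. For an edge $e=\{i,j\}$ put $g_e=|\chi_i-\chi_j|$, and let $\gamma_i=\max_{e\ni i}g_e$.

Fix $R\geq0$. On $\Omega$ we solve the adjoint equation with a saturated absorption term:
\begin{align}\label{adj}
\dot u_i=\sum_{j\in\Omega}(a_{ji}u_j-a_{ij}u_i)-q_iu_i-\kappa_i,\qquad
q_i=\sum_{j\notin\Omega}a_{ij},\qquad
\kappa_i=R\gamma_i^2\min\{u_i,R\gamma_i\}.
\end{align}
Here $s\in[0,t_0]$, the weights are evaluated at time $t_0-s$, and $u(0)$ is the unit mass at $i_0$. The right side is Lipschitz in $u$ and $\kappa_i$ is a bounded multiple of $u_i$, so $u$ exists and is nonnegative. Differentiating $\sum_{i\in\Omega}u_i(s)x_i(t_0-s)$ and using $x(0)=0$ on $\Omega$, we obtain
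$$
x(z)=\int_0^{t_0}\sum_{i\in\Omega}\kappa_i\,x_i(t_0-s)\,ds+\int_0^{t_0}\sum_{i\in\Omega,\,j\notin\Omega}u_ia_{ij}\,x_j(t_0-s)\,ds.
$$
The two terms define an \emph{absorption measure} and an \emph{exit measure} on $Z_{k+1}$. Summing (\ref{adj}) over $i$ shows that $\sum_iu_i\leq1$ and that the two measures have total mass at most $1$.

\medskip
\noindent\emph{The case $p=1$.} The number of edges leaving $\{\chi\leq\theta\}$, averaged over $\theta\in(0,1)$, is $\En_1(\chi)$. Let $\Omega$ be one of these sets with at most $\En_1(\chi)$ such edges. Take $R=0$ and $\rho_z=0$, and let $\nu_z$ be the exit measure. Its density at $j\notin\Omega$ is at most the number of neighbours of $j$ in $\Omega$. We take this number as the density of $\mu$.

\medskip
\noindent\emph{The case $p=3$.} Take $\Omega=\{\psi<3k+2\}$ and $R=K\delta^{-2}\log N$, with $K=K(\Delta)$ large. Let $\nu_z$ be the absorption measure and $\rho_z$ the exit measure. Let $\mu$ have density $R^2\gamma_i^3$ at $i\in\Omega$. Then $\nu_z\leq\mu$ and $M_k\leq2R^2T\En_3(\chi)$. It remains to bound the mass $|\rho_z|$.

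Below, sums run over the edges $e=\{i,j\}$ inside $\Omega$, and we write $\nabla_e=|u_i-u_j|$ and $\bar u_e=\max\{u_i,u_j\}$. We have $\chi_{i_0}=0$, and $\chi=1$ at every node of $\Omega$ with a neighbour outside $\Omega$. Differentiating $\sum_i\chi_iu_i$ therefore gives
\begin{align}\label{exit}
|\rho_z|\leq\int_0^{t_0}\sum_ea_eg_e\nabla_e\,ds.
\end{align}

We use two Lyapunov functions. The first is $\sum_nc_nu_{(n)}$, where $u_{(1)}\geq u_{(2)}\geq\cdots$ are the sorted entries of $u$ and $c_n=\sum_{j=n}^N1/j$. It is a maximum of finitely many linear functions of $u$. At almost every time its derivative can thus be computed with any fixed ranking that sorts $u$ at that time. If the ends of $e$ have ranks $n<n'$, then
$$
c_n-c_{n'}\geq1/n\geq u_{(n)}=\bar u_e.
$$
The terms $-q_iu_i-\kappa_i$ only decrease the function. By the symmetry of the weights,
\begin{align}\label{rank}
\int_0^{t_0}\sum_ea_e\bar u_e\nabla_e\,ds\leq c_1\leq1+\log N.
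\end{align}

The second is $\sum_i\eta(u_i)$, where $\eta(0)=0$, $\eta'(y)=\log(1+y/\zeta)$ and $\zeta=1/(RTN)$. Since $\eta'\geq0$ and $\eta''(y)=1/(y+\zeta)$,
\begin{align}\label{ent}
\int_0^{t_0}\sum_e\frac{a_e\nabla_e^2}{\bar u_e+\zeta}\,ds\leq\eta(1)\leq\log(1+RTN).
\end{align}

At each time call $e$ \emph{high} if $\bar u_e>Rg_e$, and \emph{low} otherwise. By (\ref{rank}), the high edges contribute at most $(1+\log N)/R$ to (\ref{exit}). If $e$ is low and $i$ is an end with $u_i=\bar u_e$, then $u_i\leq R\gamma_i$, so $\kappa_i\geq Rg_e^2\bar u_e$. The absorbed mass is at most $1$, and hence
$$
\int_0^{t_0}\sum_{e\ {\rm low}}a_eg_e^2(\bar u_e+\zeta)\,ds\leq\frac{\Delta}{R}+\Delta NT\zeta=\frac{2\Delta}{R}.
$$
The Cauchy--Schwarz inequality and (\ref{ent}) now give
$$
|\rho_z|\leq\frac{1+\log N}{R}+\Big(\frac{2\Delta\log(1+RTN)}{R}\Big)^{1/2}.
$$
Since $T\leq N^3$ and $\delta\geq1/N$, this is at most $\delta$ for large $K$. \epf

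We turn Lemma \ref{lem3} into a volume estimate. For $z=(i,t)$ let $X(z)\in\mathbb{R}^m$ be row $i$ of $X(t)$, and put
$$
D_k=\sup\big\{|\det(X(z_1),\dots,X(z_m))|:\ z_1,\dots,z_m\in Z_k\big\}.
$$
The matrix $\Phi(t,0)$ is stochastic, so $D_\ell\leq1$ by Hadamard's inequality.

Apply Lemma \ref{lem3} to each row of such a determinant and expand it into $2^m$ terms. Consider a term in which $n$ rows, say the first $n$, are integrated against the measures $\nu_{z_b}$. Fix the integration points of the other rows. The determinant is then an antisymmetric function $F(y_1,\dots,y_n)$ with $|F|\leq D_{k+1}$.

The densities $\beta_b=d\nu_{z_b}/d\mu$ lie in $[0,1]$ and have integral at most $1$. Their norms in $L^2(\mu)$ are therefore at most $1$, and so is their Gram determinant. By the Cauchy--Binet identity,
$$
\int\det[\beta_b(y_{b'})]^2\,d\mu^{\otimes n}\leq n!.
$$
Antisymmetry and the Cauchy--Schwarz inequality then yield
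\begin{align*}
\Big|\int F\prod_{b\leq n}\beta_b(y_b)\,d\mu^{\otimes n}\Big|
&=\frac1{n!}\Big|\int F\det[\beta_b(y_{b'})]\,d\mu^{\otimes n}\Big|\\
&\leq\Big(\frac{M_k^n}{n!}\Big)^{1/2}D_{k+1}\leq\delta^ne^{M_k/(2\delta^2)}D_{k+1}.
\end{align*}
Integrating the other rows costs a factor of at most $\delta^{m-n}$. Summing the $2^m$ terms, we get
$$
D_k\leq(2\delta)^me^{M_k/(2\delta^2)}D_{k+1}.
$$
Finally, $\Ss\times[0,T]\subseteq Z_0$, so the Cauchy--Binet identity gives $\det W_\U\leq(NT)^mD_0^2$. With (\ref{det}),
$$
\sigma(T)\leq NT(2\delta)^{2\ell}\exp\Big(\frac{1}{\delta^2m}\sum_{k<\ell}M_k\Big).
$$
This proves Lemma \ref{lem2}, and with it Theorem \ref{thm1}. \epf

\subsection{Proof of Theorem \ref{thm2}}

\subsubsection{Schedules}

We first work in a discrete time whose units we call ticks. Each type has one ideal operation.
\begin{itemize}
\item Type 1: the copy $x_j\leftarrow x_i$, taking one tick.
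\item Type 2: the projection $I-\varphi\varphi\T$, where $\varphi$ is a unit vector with zero sum, taking one tick.
\item Type 3: averaging over a connected set $B$ of nodes, taking $|B|^2$ ticks.
\end{itemize}
The nodes involved in a copy or a projection must be within range of each other. A \emph{schedule} is a timetable of operations of one type. Operations that overlap in time must involve disjoint sets of nodes or, for type 2, orthogonal vectors $\varphi$. A \emph{reading} is the value of a sensor at an integer time when no operation on that sensor is under way.

\begin{lemma}\label{lem4}
Suppose a schedule has $n$ ticks, and each $x_i(0)$ is a linear combination of readings whose coefficients have absolute sum at most $A$, where $A\geq1$. Then there are piecewise constant weights of the same type and range with $\sigma(T)\geq1/(4NA^2)$ for $T\geq Cn\log(nNA)$. For type 3 they take values in $\{0,1\}$.
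\end{lemma}

\pf Replace each tick by an interval of length $\tau=\log(4nN^{3/2}A)$. Insert a pause of unit length, with zero weights, before and after every tick.

For a copy set $a_{ji}=1$. For an averaging put unit weights on the edges inside $B$; the spectral gap on $B$ is then at least $|B|^{-2}$. For simultaneous projections take $L=\sum\varphi\varphi\T$. This is an orthogonal projection with zero row sums, hence a Laplacian of type 2 with $|a_{ij}|\leq1$.

Use the maximum norm for type 1 and the Euclidean norm otherwise. Each realized operation is within $2e^{-\tau}$ of the ideal one, and both are nonexpansive. Overlapping operations commute, and there are at most $nN$ operations. So each actual reading differs from the ideal one by at most
$$
2nNe^{-\tau}\|x(0)\|_2=\frac{\|x(0)\|_2}{2A\sqrt N}.
$$
An actual reading persists during a pause, so its square is at most $x(0)\T W(T)x(0)$. Consequently
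$$
\|x(0)\|_2\leq A\sqrt N\,\big(x(0)\T W(T)x(0)\big)^{1/2}+\tfrac12\|x(0)\|_2,
$$
which is the claim. \epf

\subsubsection{Routing}

Choose a maximal set of centres at mutual distances at least $17$, and assign each node to a nearest centre. Each resulting \emph{cluster} contains the ball of radius $8$ about its centre and lies in the ball of radius $16$. It therefore has between $9$ and $C$ nodes. Two clusters are adjacent if an edge joins them, and their union then has diameter at most $65$. Add a sink $\partial$, adjacent to every cluster that contains a sensor.

Put $H=\lceil H_p\rceil$. Every function $\xi$ on the clusters, extended by $\xi_\partial=0$, satisfies
\begin{align}\label{poinc}
\sum_v|\xi_v|^p\leq CH\sum_{u\sim v}|\xi_u-\xi_v|^p,
\end{align}
where the right side includes the edges to $\partial$. To see this, apply (\ref{Hp}) to the function that equals $\xi_v$ on $v\setminus\Ss$ and $0$ on $\Ss$. This accounts for the clusters without sensors, and the others appear on the right side directly.

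A \emph{routing} assigns to each cluster a probability distribution on the simple paths from it to $\partial$. The \emph{load} $F_v$ is the expected number of these paths that contain $v$. An arc is \emph{used} if it lies on a path of positive probability.

\begin{lemma}\label{lem5}
There are a routing and positive integers $R\leq CH\log N$ and $\tau_v$ with $F_v\tau_v\leq3R$, such that the used arcs form no cycle and every path of used arcs satisfies $\sum_v\tau_v\leq CH\log^2N$. For $p=2$, moreover, $\tau_v\geq2$ and every such path satisfies $\sum_v1/\tau_v\leq1/2$.
\end{lemma}

\pf Let $w(F)=1+(F-KH)_+$ if $p=1$, with $K$ chosen below, and $w(F)=F+\sqrt H$ if $p=2$. Choose a routing that minimizes $\sum_v\int_0^{F_v}w$. Give cluster $v$ the length $w_v=w(F_v)$, and let $\phi_v$ be the length of a shortest path from $v$ to $\partial$, with $\phi_\partial=0$. By first-order optimality, every path of positive probability is shortest. Thus $\phi_u\leq w_u+\phi_v$ for adjacent $u,v$, with equality if the arc $u\to v$ is used. In particular the used arcs form no cycle.

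For $\theta\geq0$ put $\xi=(\phi-\theta)_+$, $b_v=\min\{\xi_v,w_v\}$ and $n(\theta)=|\{\phi>\theta\}|$. Then $\xi_u-\xi_v\leq b_u$ for adjacent $u,v$, with equality on used arcs. Summing along the routed paths, and applying (\ref{poinc}), we get
$$
\Sigma:=\sum_v\xi_v=\sum_vF_vb_v,\qquad\sum_v\xi_v^p\leq C_2H\sum_vb_v^p.
$$

If $p=1$, take $K=2C_2$. Since $b_v\leq1$ wherever $F_v\leq KH$, we have $\sum b_v\leq n(\theta)+\Sigma/(KH)$. Hence $\Sigma\leq2C_2Hn(\theta)$.

If $p=2$, then $\sum b_v^2\leq\sum b_vw_v=\Sigma+\sqrt H\sum b_v$, so $\sum b_v^2\leq2\Sigma+Hn(\theta)$. Hence
$$
\Sigma^2\leq n(\theta)\sum_v\xi_v^2\leq C_2Hn(\theta)\big(2\Sigma+Hn(\theta)\big).
$$

In both cases $\Sigma\leq C_3Hn(\theta)$, and so $n(\theta+2C_3H)\leq n(\theta)/2$. It follows that $\max\phi\leq R$ for an integer $R\leq CH\log N$. Every path of used arcs then has $\sum w_v\leq R$.

For $p=1$, enlarge $R$ so that $R\geq KH$ and take $\tau_v=1$. Then $F_v\leq KH+w_v\leq2R$, and a path has at most $R$ clusters. For $p=2$, take $\tau_v=\lceil2R/w_v\rceil$. Then $2\leq\tau_v\leq3R/w_v\leq3R/\sqrt H$, and a path has at most $R/\sqrt H$ clusters. All the claims follow. \epf

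We round this routing to a timetable without conflicts. From each cluster release a token along a random path $v_0,\dots,v_k,\partial$ of the routing, at an independent time $t_0$ uniform on $\{0,\dots,3R-1\}$. Put $t_{j+1}=t_j+2\tau_{v_j}$. The token visits the \emph{slots} $(v_j,\lfloor t_j/\tau_{v_j}\rfloor)$ in turn. Stamp its step into the $j$th slot with the time $t_j$, and its step into $\partial$ with $t_{k+1}$.

The stamped steps of positive probability form an acyclic network with one source for each cluster. The tokens define a flow in it with unit supplies. The flow through a slot of $v$ is at most $F_v\tau_v/(3R)\leq1$. By the integrality theorem for network flows \cite{FF}, there is one \emph{itinerary} from each source to $\partial$ such that no two itineraries share a slot.

An itinerary through the slot $(v,n)$ enters it with a stamp in $[n\tau_v,(n+1)\tau_v)$ and leaves it with a stamp in $[(n+2)\tau_v,(n+3)\tau_v)$. All stamps are at most $CH\log^2N$.

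\subsubsection{Moving the State to the Sensors}

In each cluster that contains sensors, designate one of them. We give each cluster at least eight \emph{registers} and define two procedures. A \emph{move} transfers the content of a register to a vacant register of the same or an adjacent cluster. A \emph{read-out} reveals the content of a register to the designated sensor of its cluster. Both leave the original register vacant.

For $p=1$, the registers are the nodes other than the designated sensors, whose own initial values are read at time $0$. Moves and read-outs are copies. Vacant means that the value is no longer needed.

For $p=2$, the registers of $v$ form an orthonormal basis of the zero-sum vectors supported on $v$. The content of register $h$ is $h\T x$, and vacant means that it is zero. If $v$ has a designated sensor $s$, choose the basis so that $h_s=|v|^{-1/2}$ for all its elements. This is possible because the projection of the $s$th unit vector onto that space has squared norm $(|v|-1)/|v|$. A read-out is the projection $I-hh\T$, which changes $x_s$ by $-|v|^{-1/2}h\T x$.

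For $p=2$, a move from $h$ to $h'$ in $n\geq2$ ticks applies the projections with
$$
\varphi_j=\cos\Big(\frac{j\pi}{2n}\Big)h'-\sin\Big(\frac{j\pi}{2n}\Big)h,\qquad j=1,\dots,n.
$$
In the plane of $h$ and $h'$ these project onto a line that turns from $h$ to $h'$. So the content arrives multiplied by the known factor $\cos^n(\pi/(2n))\geq e^{-2/n}$. All other registers and all cluster means are unchanged.

\medskip
\noindent\emph{Forward rounds.} In each cluster pick one source register and four transit registers. Let the slot $(v,n)$ use transit register $n\bmod4$ of $v$. Execute every step of every itinerary, starting at its stamp:
\begin{itemize}
\item the first step is a move out of the source register of its cluster $v$, lasting $\tau_v$ ticks;
\item a step from $u$ to $v$ is a move lasting $\min\{\tau_u,\tau_v\}$ ticks;
\item the last step is a read-out.
\end{itemize}
The two steps at the slot $(v,n)$ occur one after the other, within $[n\tau_v,(n+4)\tau_v)$. No other step touches their register in that interval. Simultaneous steps therefore use disjoint registers. We insert four extra ticks after every tick, one for each transit register, and perform the read-outs there, so that nothing else disturbs the sensors.

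If the transit registers start vacant, this round reads the contents of all source registers. It leaves the source and transit registers vacant.

\medskip
\noindent\emph{Backward rounds.} At time $0$ no register is vacant. To create vacancies, execute the same moves and read-outs on the mirrored timetable, each move keeping its direction. At every slot the outgoing step now comes before the incoming move, and vacates the target of that move. So this round is valid from any state and loses no unread content. It ends with all source registers vacant.

\medskip
\noindent\emph{Sweeps.} Run four backward rounds with the same transit registers and four different source registers. Make these four vacant registers the new transit registers. Then run a bounded number of forward rounds, so that every other register serves as a source at least once. This \emph{sweep} reads and vacates all registers in $CH\log^2N$ ticks. For $p=1$ it recovers $x(0)$, with $A=1$.

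Let $p=2$. During the backward rounds a given content travels along one path of used arcs, and each cluster on that path takes part in at most two of its moves. By Lemma \ref{lem5} it is multiplied by at least $\exp(-4\sum_v1/\tau_v)\geq e^{-2}$. The same bound holds in its forward round. A sweep thus recovers all register contents with bounded coefficients. It leaves the state equal on each cluster $v$ to its mean $y_v$. After the first sweep we read the mean of one cluster that contains a sensor.

To find the other means, split the edges between clusters into a bounded number of matchings, and treat the matchings in turn. For each matched pair $u,v$ choose $i\in u$ and $j\in v$, and apply the projection that averages $x_i$ and $x_j$. This raises $x_i$ by $(y_v-y_u)/2$ relative to the rest of $u$. Another sweep therefore reveals $y_v-y_u$, and the resulting changes of both means, with bounded coefficients. By induction over the matchings, we obtain the differences of the initial means across all edges with bounded coefficients. Summing along paths recovers $x(0)$ with $A\leq CN$.

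The schedule has at most $CH\log^2N$ ticks, and $H\leq CH_p$. Lemma \ref{lem4} completes the proof. \epf

\subsection{Proof of Theorem \ref{thm3}}

Put $J=\lceil4/\epsilon\rceil$ and $q=N^{1/J}$. A \emph{cell} is a maximal connected part of the forest on which $\lfloor\log n_i/\log q\rfloor$ is constant. The cells form a forest in which the root cells have depth $0$ and all depths are at most $J$.

Let $n_P$ be the value of $n_i$ at the top node of the cell $P$. Every $i\in P$ has $n_i>n_P/q$, and hence $l_i^2\leq q\Theta/n_P$. The leaves of $P$ have disjoint sets of descendants, so there are at most $q$ of them. Therefore
$$
|P|^2\leq q^3\Theta/n_P.
$$

Let $\Lambda=10q^3\Theta$. Give a cell $P$ of depth $k$ the period $\pi_P$, defined as the power of two in $[2^k\Lambda/n_P,\,2^{k+1}\Lambda/n_P)$. Then
$$
\pi_P\geq10|P|^2,\qquad\sum_{Q\text{ child of }P}\frac1{\pi_Q}\leq\frac{n_P}{2^{k+1}\Lambda}<\frac1{\pi_P}.
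$$
The \emph{report times} of $P$ will be a residue class modulo $\pi_P$. Its \emph{listening times} are that class shifted by $\pi_P/2$. Since the periods are powers of two, Kraft's inequality lets us choose the classes from the roots downwards so that the children of $P$ report at disjoint subsets of the listening times of $P$.

Divide time into stages $0,1,\dots,2J+2$ of $\lceil2^{J+3}\Lambda\rceil$ ticks each. A cell of depth $k$ starts at its first report time in stage $k$, when its \emph{active part} is its top node. From then on it acts as follows.
\begin{itemize}
\item At a report time, a root cell has its root read. Any other cell averages its top node with that node's parent, after which the two cells each average their own active part.
\item At a listening time, if its active part is not yet the whole cell, it adds an adjacent node of the cell and averages the enlarged part.
\end{itemize}
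Each event occupies $P$ for at most $4+|P|^2\leq\pi_P/2$ ticks. Since $(|P|+2)\pi_P\leq3\cdot2^{J+1}\Lambda$, a cell is fully active before its children start. So overlapping operations involve disjoint sets of nodes, and we have a schedule.

Between events the active part of $P$ has a common value $y_P$. Each such value occurs just before or just after a report of $P$. For a root cell these values are readings. When a child $Q$ with $s$ active nodes reports to $P$, the new values are
$$
y_P'=y_P+\frac{y_Q-y_P}{2|P|},\qquad y_Q'=y_Q+\frac{y_P-y_Q}{2s}.
$$
Thus $y_Q=y_P+2|P|(y_P'-y_P)$, and both $y_Q$ and $y_Q'$ are combinations of $y_P$ and $y_P'$ with coefficient sum at most $4N$. Passing from a cell to its parent involves a delay of at most one stage. By induction on the depth, every value taken in the stages up to $J$ is a combination of readings with coefficient sum at most $(4N)^J$.

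The initial state of a top node is the first value of its cell. If node $i$ joins an active part of size $s$ and changes its value from $y$ to $y'$, then $x_i(0)=(s+1)y'-sy$. Lemma \ref{lem4} therefore applies with $A=(4N)^{J+1}$ and $n\leq CN^{3\epsilon/4}\Theta$. As $\Theta\leq N^3$, the theorem follows. \epf

\subsection{Proof of Theorem \ref{thm4}}

Part (a) combines Theorems \ref{thm1} and \ref{thm2}. For part (b), by Theorems \ref{thm1} and \ref{thm3} it suffices to find a spanning tree with $\Theta\leq N^{o(1)}H_3$. With one sensor, the function equal to $1$ on all other nodes shows that $H_p\geq(N-1)/\Delta$. A breadth-first tree then settles the case of diameter $N^{o(1)}$.

Suppose $\G$ is a tree, and let $i$ be a node other than the sensor. Let $f_j$ be the number of edges shared by the paths from the sensor to $i$ and to $j$. Then (\ref{Hp}) gives $H_3\geq n_i(l_i-1)^2$. Hence $\Theta\leq CH_3$.

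Suppose $\G$ is a box of side $n$, translated so that the sensor is the origin. The test function $f_v=\|v\|_1$, together with the bound above, gives $H_p\geq c\max\{N,n^p\}$.

We build a tree from the sequence $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$. For a node $v$ with $\|v\|_1=k\geq1$, sort the first $k$ terms and cut them into consecutive blocks of sizes $|v_1|,\dots,|v_d|$. If the $k$th term of the sequence falls in block $j$, the parent of $v$ is obtained by moving $v_j$ one step towards $0$.

Let $v'$ be a descendant of $v$ with $\|v'\|_1=k'$. Deleting the terms $k+1,\dots,k'$ turns the blocks of $v'$ into those of $v$. So each of the $d-1$ cuts of $v'$ lies in a prescribed gap left in $[0,1]$ by the first $k$ terms. Such a gap has length at most $2/k$, while the first $k'$ terms are at least $1/(2k')$ apart. There are thus at most $Ck'/k$ positions for each cut, and at most $2^d$ choices of signs. Summing over $k'\leq dn$ gives $n_v\leq CNk^{1-d}$. Since $l_v=k+1$,
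\begin{align}\label{box}
\max_vn_vl_v^{p-1}\leq C\max\{N,n^p\}.
\end{align}
For $p=3$ this shows $\Theta\leq CH_3$ and completes (b).

For (c), let $f$ vanish at the sensor, and write $u^-$ for the parent of $u$. H\"older's inequality along the path from $v$ to the root gives
$$
|f_v|^p\leq(1+\log N)^{p-1}\sum_ul_u^{p-1}|f_u-f_{u^-}|^p,
$$
where $u$ runs over the non-root nodes of that path. Summing over $v$ yields $H_p\leq(1+\log N)^{p-1}\max_un_ul_u^{p-1}$. By (\ref{box}), $H_p=N^{\max\{1,p/d\}+o(1)}$. \epf

\subsection{Proof of Theorem \ref{thm5}}

Number the nodes $0,\dots,N-1$ from the sensor, and join all pairs at distance at most $r$. Put $\ell=\lfloor c_0\sqrt{N^3/T}/\log N\rfloor$ with $c_0>0$ small. Since $\sigma(T)\leq T$ always holds, we may assume $\ell\geq1$ and $N\geq4$.

As $T\geq N$, the function $\psi_i=9\ell i/N$ and the set $\U=\{i\geq N/3\}$ form an $\ell$-barrier, with $\En_3(\psi)/|\U|\leq C(\ell/N)^3$. Lemma \ref{lem2} with $\delta=1/4$ gives
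$$
\sigma(T)\leq eNT\,4^{-\ell}\exp(Cc_0^2\ell)\leq eNT(e/4)^\ell
$$
for small $c_0$, as required. \epf

\section{Conclusions}

For consensus networks with bounded degrees, weights and range, we have bounded the time needed for polynomially conditioned reconstruction from node signals below by $H_1$, $H_2$ or $H_3$, up to a factor $N^{o(1)}$, according as the links are directed, signed or cooperative. The first two bounds are attained on all connected graphs with range $65$. The third is attained with one sensor on trees, lattices and graphs of small diameter. The cooperative threshold on an arbitrary graph remains open, as does the smallest range for which Theorem \ref{thm2} holds.

\end{document}
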